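# Similarity Equilibria with Just-Noticeable Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a similarity equilibrium, each player best responds to what the others do at signals similar to her own. We ask which action distributions can arise when signals are payoff-irrelevant real numbers with an arbitrary finitely supported distribution, and two signals are similar if they differ by at most one. If every player has two actions, the answer is a polytope. It is given by the obedience constraints of correlated equilibrium, with the constants 1 and 0 replaced by 3/2 and 2. With sufficiently many actions, no comparable description exists. For two-player games of a certain fixed size, it is undecidable whether a given distribution can arise.

# 1. Introduction

A player who learns from similar cases pools her experience across signals.

If similarity is an equivalence relation, pooling merely coarsens her information. Börgers and Mailath (2020) show that their similarity equilibria then induce correlated equilibria.

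Their leading illustration of similarity is not an equivalence relation. Nearby numbers are similar, distant numbers are not, and small steps connect the two. We ask what replaces correlated equilibrium for this kind of similarity.

- Signals are real numbers and do not affect payoffs.
- Two signals are similar if they differ by at most one just-noticeable difference.
- As in the definition of correlated equilibrium, the joint distribution of signals is unrestricted, except that its support is finite.

**Findings:**

1. In every game, each action that is played is a best reply to a boundedly distorted belief. The occasions on which the action is played receive weights between 1 and 3/2. All other occasions receive weights between 0 and 2 (Proposition 1).
2. If every player has two actions, this condition is also sufficient. The equilibrium action distributions then form a polytope, with two inequalities per player (Proposition 2).
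3. For two-player games of a certain fixed size, no algorithm decides whether a given action distribution arises in equilibrium. Hence there is no computable bound on the number of signals needed (Proposition 4). The games in the proof are large, and one player in them is indifferent.
4. With two actions per player and infinite memory, all limits of similarity-based learning lie in the polytope. Every full-support point that satisfies the inequalities strictly is a limit, with probability close to one, for a suitable signal distribution and initial history (Proposition 5).

**Related Literature:**

- Börgers and Mailath (2020) introduce the equilibrium concept and the learning rule. They give a non-correlated equilibrium in which similarity is neither symmetric nor transitive. Steiner and Stewart (2008) study similarity-based learning across games with different payoffs.
- Just-noticeable differences go back in economics to Luce (1956). See also Rubinstein (1988).
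- Brandenburger, Dekel and Geanakoplos (1992) relate equilibria with non-partitional information to correlated equilibria with different priors. Geanakoplos (2021), Morris and Shin (1997), and von Beringe and Whitmeyer (2024) give conditions under which misread information does no harm. We fix a natural form of misreading that can do harm, and ask for the exact set of outcomes.
- Lemma 2 is an approximate form of Geanakoplos's positive balancedness. Its constant 2 is the classical overlap bound for covers by intervals, which also governs averaging operators on the line (Aldaz, 2019). We know of no earlier appearance of the constant 3/2 in this setting.
- Deciding whether a distribution is a correlated equilibrium means checking linear inequalities, and richer questions reduce to linear programming (Gilboa and Zemel, 1989). Proposition 4 shows how completely this breaks down without transitivity. Step 1 of its proof is a standard encoding from the theory of probabilistic automata; see Blondel and Canterini (2003).

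**Future Work:**

- We do not know whether the problem is decidable with three actions per player.
- We do not treat a prescribed signal distribution, or learning with finite memory.

# 2. Similarity Equilibrium

There are finitely many players. Player $i$ has a finite action set $A^i$, a utility function $u^i$, and a finite signal set $\Theta^i\subset\mathbb R$. Signal profiles have a distribution $f$ with positive marginals. The similarity correspondence is

$$s^i(x)=\{y\in\Theta^i:|x-y|\le 1\}.$$

Up to relabelling of signals, these are exactly the reflexive and symmetric correspondences in which each $s^i(x)$ consists of consecutive signals (Roberts, 1969). They include equivalence relations, as well as thresholds that grow with the signal.

**Definition.** Strategies $\sigma^i:\Theta^i\to A^i$ form a *similarity equilibrium* if, for all $i$ and $x\in\Theta^i$,

$$\sigma^i(x)\in\arg\max_{a\in A^i}\ \sum_{y\in s^i(x)}\ \sum_{\theta^{-i}}u^i\big(a,\sigma^{-i}(\theta^{-i})\big)\,f(y,\theta^{-i}).$$

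The equilibrium is *strict* if all maximizers are unique. A distribution $\rho$ of action profiles is *attainable* if it is implied by a similarity equilibrium for some signal sets and some $f$.

Attainability can be checked one player at a time. Fix a player, drop her index, and call a profile $\omega\in\Omega=A^{-i}$ of the others' actions a *state*. An action is a *best reply* to $z\in\mathbb R_+^\Omega$ if it maximizes $u(a,z)=\sum_\omega u(a,\omega)z(\omega)$.

**Definition.** A *layout* of a nonnegative array $\rho(a,\omega)$ is a finite set of signals $x\in\mathbb R$, each with an action $\sigma(x)$ and a nonzero mass vector $\nu(x)\in\mathbb R_+^\Omega$, such that:

(i) $\sum_{x:\sigma(x)=a}\nu(x)=\rho(a,\cdot)$ for all $a$;

(ii) $\sigma(x)$ is a best reply to the *window* $W(x)=\sum_{|y-x|\le1}\nu(y)$ for all $x$.

The layout is *strict* if the best replies in (ii) are unique.

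The masses in a layout can be rescaled. Two layouts can be added by placing them far apart.

**Lemma 1.** *A distribution $\rho$ is attainable if and only if every player has a layout of it. If all these layouts are strict, the equilibrium can be chosen strict.*

*Proof.* Given an equilibrium, let $\nu^i(x)(\omega)$ be the probability that player $i$ observes $x$ and the others play $\omega$. This is a layout.

Conversely, given layouts, draw a profile $a$ from $\rho$. Then draw the signals independently given $a$. Player $i$ receives each $x$ with $\sigma^i(x)=a^i$ with probability $\nu^i(x)(a^{-i})/\rho(a)$. The strategies $\sigma^i$ reproduce $a$, and the joint distribution of $(\theta^i,a^{-i})$ is $\nu^i$. So (ii) is the equilibrium condition. ∎

**Lemma 2.** *For every finite $E\subset\mathbb R$ there are weights $w:E\to\{0,\frac12,1\}$ such that $c(y)=\sum_{x\in E,\,|x-y|\le1}w(x)$ satisfies*

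$$1\le c(y)\le\tfrac32\quad\text{for }y\in E,\qquad c(y)\le2\quad\text{for }y\in\mathbb R.$$

*Proof.* Split $E$ into components at the gaps longer than 1. Give weight 1 to each one-point component.

In any other component, let $x_0$ be the smallest point. Let $x_{k+1}$ be the largest point of $E$ in $(x_k,x_k+1]$, and stop on reaching the largest point of the component. Give each $x_k$ weight $\frac12$ and all other points weight 0. By construction, $x_{k+2}>x_k+1$.

A point of $E$ receives no weight from other components. The point $x_0$ receives weight from exactly $x_0$ and $x_1$. Now let $y\in E\cap(x_k,x_{k+1}]$. It receives weight from $x_k$ and $x_{k+1}$. It receives none from $x_j$ with $j<k$, by the maximality of $x_k$. It receives none from $x_j$ with $j\ge k+3$, because $x_{k+3}>x_{k+1}+1$. So $1\le c(y)\le\frac32$.

A closed interval of length 1 meets at most one component and carries weight at most 1. Hence $c\le2$ everywhere. ∎

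**Proposition 1.** *Let $\rho$ be attainable in any finite game. Then each action $a$ that a player uses with positive probability is a best reply to some $z$ with*

$$\rho(a,\omega)\ \le\ z(\omega)\ \le\ \tfrac32\,\rho(a,\omega)+2\sum_{b\ne a}\rho(b,\omega)\qquad\forall\omega.$$

*Proof.* Take the player's layout and apply Lemma 2 to $E=\{x:\sigma(x)=a\}$. Put

$$z=\sum_{x\in E}w(x)W(x)=\sum_y c(y)\nu(y).$$

By the first expression, $a$ is a best reply to $z$. The second expression gives the bounds. ∎

# 3. Similarity Equilibrium with Two Actions

Suppose a player has two actions. For an action $a$, let $b$ be the other one. Put $d_a(\omega)=u(a,\omega)-u(b,\omega)$, with positive part $d_a^+$ and negative part $d_a^-$. Define

$$r_a=\sum_\omega\rho(a,\omega)\,d_a^+(\omega),\qquad e_a=\sum_\omega\rho(a,\omega)\,d_a^-(\omega).$$

Thus $r_a$ is what she gains by playing $a$ when it is right, and $e_a$ is what she loses by playing $a$ in error. Correlated equilibrium requires $e_a\le r_a$.

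**Proposition 2.** *Suppose every player has two actions. Then $\rho$ is attainable if and only if, for every player and each of her actions $a$,*

$$e_a\ \le\ \tfrac32\,r_a+2\,e_b. \tag{1}$$

*If $\rho$ has full support and all these inequalities are strict, then $\rho$ is implied by a strict similarity equilibrium.*

The last term in (1) says that errors in one direction can sustain errors in the other.

*Proof. Necessity.* If $a$ is not played, then $e_a=0$. Otherwise take $z$ from Proposition 1. Since $d_a^+=d_b^-$,

$$e_a\le\sum_\omega z(\omega)d_a^-(\omega)\le\sum_\omega z(\omega)d_a^+(\omega)\le\tfrac32r_a+2e_b.$$

*Sufficiency.* By Lemma 1 it is enough to construct a layout for one player. Call her actions $A$ and $B$. The *score* of a signal $x$ is $\sum_\omega\nu(x)(\omega)d_A(\omega)$. Action $A$ is a best reply if the scores in the window sum to at least zero, and $B$ is a best reply if they sum to at most zero.

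We use three blocks. At each signal, all states will have the same sign of $d_A$.

| Block | Signals | Actions | Scores | Window sums | $(r_A,e_A,r_B,e_B)$ |
|---|---|---|---|---|---|
| I | $0$ | $A$ | $1$ | $1$ | $(1,0,0,0)$ |
| II | $0,1,2$ | $A,B,A$ | $-1,1,-1$ | $0,-1,0$ | $(0,2,0,1)$ |
| III | $0,1,\frac32,2,3$ | all $A$ | $-1,1,-1,1,-1$ | $0,0,1,0,0$ | $(2,3,0,0)$ |

Each block has a mirror image, with the actions exchanged and the scores negated. In all six blocks, every action is a best reply.

Every nonnegative vector $(r_A,e_A,r_B,e_B)$ satisfying (1) is a nonnegative combination of the six block vectors. To see this, assume by symmetry that $e_A\ge e_B$.

- If $e_A\le2e_B$, then $(e_A,e_B)$ is a nonnegative combination of $(2,1)$ and $(1,2)$. Use block II and its mirror image.
- If $e_A>2e_B$, use $e_B$ units of block II and $(e_A-2e_B)/3$ units of block III. This consumes $\frac23(e_A-2e_B)$ of $r_A$, which is available by (1).

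Block I and its mirror image supply the rest of $r_A$ and $r_B$. Place the scaled blocks far apart.

It remains to assign masses. To a signal with action $A$ and score $t>0$, give the fraction $t/r_A$ of $\rho(A,\omega)$ for every $\omega$ with $d_A(\omega)>0$. Treat the other three combinations of action and sign in the same way, using $e_A$, $r_B$ and $e_B$. This produces the prescribed scores and exhausts $\rho$ on the states with $d_A\ne0$. Put any remaining mass at isolated signals, one for each action. The player is indifferent there.

*Strictness.* Under the additional hypotheses, $d_A$ takes both signs, since otherwise one inequality in (1) could not be strict. So all four numbers are positive, and their vector is interior to the cone generated by the six block vectors.

In blocks II and III and their mirror images, multiply the two end scores by $1-\eta$. The window sums become $(\eta,-1+2\eta,\eta)$ and $(\eta,\eta,1,\eta,\eta)$, or their negatives. For small $\eta>0$ all best replies are then strict, and our interior vector still lies in the cone generated by the perturbed block vectors. Assign masses as before, but put the mass on states with $d_A=0$ at any existing signal with the required action. This changes no score. ∎

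The same argument shows where the constant $3/2$ comes from.

**Proposition 3.** *Suppose every player has two actions. The first statement of Proposition 2 holds with $\frac32$ replaced by:*

*(a) $1$, if all signals must be integers;*

*(b) $2$, if each $s^i(x)$ may be any set of consecutive signals containing $x$, with no symmetry requirement.*

*Proof.* Only Lemma 2 and block III change.

(a) In each maximal run of consecutive integers in $E$, give weight 1 to every third point. Start at the first point if the length of the run is $1$ modulo $3$, and at the second point otherwise. Then $c=1$ on $E$, and $c\le2$ at all other integers. Replace block III by two adjacent signals with action $A$ and scores $-1,1$.

(b) Choose a minimal cover of $E$ by sets $s(x)$ with $x\in E$, and give each weight 1. Among three intervals with a common point, one lies in the union of the other two. So $1\le c$ on $E$ and $c\le2$ everywhere. Replace block III by three signals with action $A$ and scores $-1,1,-1$. Each end signal pools itself with the middle one, and the middle signal pools only itself. ∎

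The order structure is essential for any such inequality. Under an arbitrary symmetric correspondence, block II can be replaced by a star with any number of leaves. Then $r_A=0$, while $e_A/e_B$ is arbitrarily large.

# 4. Similarity Equilibrium (Examples)

**Matching pennies.** The unique correlated equilibrium lets each player win half the time.

Give player 1 the signals $0,1,2$ with probabilities $\frac27,\frac37,\frac27$. Player 2 has two dissimilar signals, which tell him whether her signal is $1$. He plays Heads if it is, and Tails otherwise.

At signals $0$ and $2$, Heads is more frequent in player 1's window. At signal $1$, Tails is. If she is the player who wants to match, this is a strict similarity equilibrium in which she always loses.

**Chicken.** Börgers and Mailath discuss the game on the left.

| Payoffs | $A$ | $B$ | | $\rho$ | $A$ | $B$ |
|---|---|---|---|---|---|---|
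| $A$ | 2,7 | 6,6 | | $A$ | $x$ | $y$ |
| $B$ | 0,0 | 7,2 | | $B$ | $z$ | $w$ |

By Proposition 2, $\rho$ is attainable if and only if

$$y\le3\min(x,w)+4z\qquad\text{and}\qquad z\le\tfrac34\min(x,w)+y.$$

The first inequality gives $y\le\frac35+z$. The sum of payoffs, $9+3y-9z$, is therefore at most $54/5$. This bound is attained at $(x,y,z,w)=(\frac15,\frac35,0,\frac15)$, where each player gets $27/5$. The best symmetric correlated equilibrium gives $21/4$.

Permanent miscoordination is also attainable: take $x=w=0$ and any $y\in[\frac12,\frac45]$.

# 5. Similarity Equilibrium with Many Actions

**Proposition 4.** *There are integers $K_1,K_2$ for which the following problem is undecidable. Given a $K_1\times K_2$ game with rational payoffs and a rational distribution $\rho$, is $\rho$ attainable?*

*This remains true under the promise that $\rho$ is either unattainable, or implied by an equilibrium in which all of player 1's best replies are unique.*

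**Corollary.** *For games of this size, attainability cannot be described by finitely many polynomial inequalities with rational coefficients in the payoffs and probabilities. No computable function of the game and $\rho$ bounds the number of signals needed to attain an attainable $\rho$.*

*Proof of the Corollary.* A polynomial description would decide the problem. So would a bound. With boundedly many signals there are finitely many similarity correspondences and strategies, and for each choice the conditions on $f$ are linear. ∎

*Proof of Proposition 4.* An instance of Post's correspondence problem consists of pairs of binary words $(\alpha_c,\beta_c)$, $c=1,\dots,m$. A *solution* is a nonempty sequence $c_1\dots c_n$ with $\alpha_{c_1}\cdots\alpha_{c_n}=\beta_{c_1}\cdots\beta_{c_n}$. The existence of a solution is undecidable, even for $m=7$ (Post, 1946; Matiyasevich and Sénizergues, 2005).

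From an instance we compute a game, whose size depends only on $m$, and a distribution $\rho$. The masses at successive signals will record the stages of a solution, and the best-reply conditions will check each stage. The main difficulty is that a layout may spread these masses along the line in any way, so that a window contains only part of a stage. Step 6 deals with this.

**Step 1: Matrices.** Let $U$ and $V$ be the integers with binary expansions $1\alpha_{c_1}\cdots\alpha_{c_j}$ and $1\beta_{c_1}\cdots\beta_{c_j}$. Appending a letter $c$ replaces $U$ by $2^{|\alpha_c|}U$ plus a nonnegative integer depending only on $c$, and likewise for $V$. It therefore multiplies the vector

$$(1,U,V,U^2,UV,V^2)$$

by a nonnegative integer matrix with positive diagonal. Let $h$ be twice the largest column sum of these $m$ matrices. Divide them by $h$, and call the results $M_1,\dots,M_m$.

For a sequence $c_1\dots c_n$, put $v_0=(1,\dots,1)$ and $v_j=M_{c_j}v_{j-1}$. These vectors are positive. Writing $|\cdot|$ for the sum of coordinates,

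$$1/h\ \le\ |v_j|/|v_{j-1}|\ \le\ 1/2.$$

With $p=(1,0,0,0,4,0)$ and $q=(0,0,0,2,0,2)$,

$$(p-q)\cdot v_n=h^{-n}\big(1-2(U-V)^2\big). \tag{2}$$

This is positive for a solution and negative for every other nonempty sequence.

**Step 2: Labels and states.** Each *label* has a *phase* in $\mathbb Z/4\mathbb Z$ and its own set of states.

| Label | Phase | States | Successors |
|---|---|---|---|
| $L$ | 3 | one state | $Y$, $N$ |
| $Y$, $N$ | 0 | six lower states each | all $(1,c)$ |
| $(k,c)$, for $k\in\mathbb Z/4\mathbb Z$ and $1\le c\le m$ | $k$ | six lower and six upper states | all $(k+1,c')$, and also $E$ if $k=0$ |
| $E$ | 1 | six upper states | $R$ |
| $R$ | 2 | one state | none |

A successor always has the next phase. Labels other than $L$ and $R$ are called *inner*. We will use the following property:

> (P) For each inner label, either all its predecessors or all its successors are inner.

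Let $\Omega$ be the set of all states. Number the lower states of each label from 1 to 6, and likewise the upper states. For $z\in\mathbb R_+^\Omega$, let $\underline z^k\in\mathbb R^6$ list the masses of the six lower states, summed over the labels of phase $k$. Define $\overline z^k$ in the same way from the upper states.

**Step 3: Chains.** Take a sequence $c_1\dots c_n$ with $n$ a positive multiple of 4, and a number $\Lambda\ge1$ with $\Lambda\,p\cdot v_n>q\cdot v_n$. The associated *chain* has signals $-1,0,\dots,n+2$, labelled

$$L,\quad Y\text{ or }N,\quad(1,c_1),\ (2,c_2),\ \dots,\ (0,c_n),\quad E,\quad R.$$

Each signal carries mass only on the states of its label:

- signal $j=0,\dots,n$ has lower masses $\Lambda(1-\eta)^jv_j$;
- signal $j=1,\dots,n+1$ has upper masses $(1+\eta)^jv_{j-1}$;
- each of the two end signals has twice the total mass of its neighbor.

Here $\eta>0$ is rational and so small that $(1+\eta)^{n+1}\le2$ and

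$$\Lambda(1-\eta)^n\,p\cdot v_n>(1+\eta)^{n+1}\,q\cdot v_n.$$

We need two kinds of chain.

- A *genuine chain* uses a solution, $\Lambda=1$, and the label $Y$. If there is a solution, then there is a genuine chain, by (2) and because a solution can be repeated four times.
- The *filler chain* uses the sequence $1111\,2222\cdots mmmm$, a sufficiently large integer $\Lambda$, and the label $N$. It can be computed from the instance. It puts positive mass on every state except the six states of $Y$.

In a genuine chain, signal $0$ has mass 6, and signal $j=1,\dots,n+1$ has mass between $|v_{j-1}|$ and $3|v_{j-1}|$. So the total mass is below 100, and adjacent masses differ by a factor of at most $3h$. These bounds do not depend on the solution.

We can therefore compute a rational $\delta\in(0,1)$ with the following property. In the filler chain and in every genuine chain, each signal carries more than the fraction $\delta$ of the mass of each window containing it.

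**Step 4: The game.** An inner label $\lambda$ of phase $k$ has the following *tests*, applied to a vector $z\in\mathbb R^\Omega_+$.

- (T1) The predecessors of $\lambda$ have total mass at least $\delta|z|$, and so do its successors.
- (T2) The labels of phase $k+2$ have total mass at most $\frac14\delta^2|z|$.
- (T3) If $\lambda=(k,c)$, then $\underline z^k\le M_c\,\underline z^{k-1}$ and $\overline z^{k+1}\ge M_c\,\overline z^k$.
- (T4) If $\lambda=Y$, then each coordinate of $\overline z^1$ is at least as large as each coordinate of $\underline z^0$.
- (T5) If $\lambda=E$, then $p\cdot\underline z^0\ge q\cdot\overline z^1$.

These are finitely many inequalities of the form $\tau\cdot z\ge0$. In the filler chain and in genuine chains, each window satisfies the tests of its own label strictly.

Player 2's actions are the states, and his payoff is zero. Player 1 has an action for each label $\lambda$, with

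$$u(\lambda,\omega)=\begin{cases}1&\text{if $\omega$ belongs to }\lambda,\\ 0&\text{if $\omega$ belongs to a predecessor or successor of }\lambda,\\ -1/\delta&\text{otherwise.}\end{cases}$$

For each test inequality $\tau$ of $\lambda$, she also has a *test action* with payoff $u(\lambda,\omega)-\gamma\tau(\omega)$. The rational number $\gamma>0$ is chosen so that $\gamma|\tau(\omega)|<\delta/2$ for all $\tau$ and $\omega$. It follows that

$$\text{if $\lambda$ is a best reply to $z$, then $z$ passes the tests of $\lambda$.} \tag{3}$$

The filler chain and all genuine chains are strict layouts, with the labels as actions. To check this, let $z$ be the window of a signal with label $\lambda$. The action $\lambda$ beats its own test actions. Its payoff $u(\lambda,z)$ is the mass of the signal, which exceeds $\delta|z|$. Let $\lambda'$ be another label.

- Suppose $\lambda$ is inner. Then the window contains a signal whose label is neither $\lambda'$ nor a predecessor or successor of $\lambda'$. If $\lambda'$ has the same phase as $\lambda$, take the central signal. Otherwise take the signal whose phase differs by 2 from that of $\lambda'$. Hence $u(\lambda',z)\le|z|-|z|=0$.
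- Suppose $\lambda$ is $L$ or $R$. Then $u(\lambda',z)$ is at most the mass of the neighboring signal, which is $\frac12u(\lambda,z)$.

In both cases $\lambda$ beats $\lambda'$ by more than $\delta|z|/2$. So it also beats the test actions of $\lambda'$.

**Step 5: The distribution.** We regard a mass vector on states as an array on action pairs, by pairing each state with its own label.

Let $\mu$ be the total mass vector of the filler chain. That chain satisfies finitely many strict rational inequalities. So we can compute a rational $r>0$ such that $\mu-e$ has a strict layout whenever $0\le e\le r$ coordinatewise and $e$ vanishes on the states of $Y$. To obtain the layout, subtract $e(\omega)$ at one signal that carries $\omega$, for each $\omega$.

Let $\mathbf 1_Y$ put mass 1 on each state of $Y$. Let $\rho$ be the probability distribution proportional to

$$\mathbf 1_Y+(100/r)\,\mu.$$

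Suppose the instance has a solution. A genuine chain has total mass vector $\mathbf 1_Y+e$, where $0\le e\le100$ and $e$ vanishes on the states of $Y$. Add to it a strict layout of $(100/r)\mu-e$. After normalization, this is a strict layout of $\rho$ for player 1. Player 2 is indifferent, so he has a layout too. By the construction in Lemma 1, $\rho$ is attainable with unique best replies for player 1.

**Step 6: Every layout of $\rho$ is locally ordered.** Now suppose $\rho$ is attainable, and take any layout of it for player 1. Given the support of $\rho$, the action at each signal is a label, and the signal carries mass only on that label's states. So we may speak of the phase of a signal and of inner signals. By (3), the window of each inner signal passes the tests of its label.

Write $T(x)=|W(x)|$. The *halves* of the window of $x$ are $[x-1,x]$ and $[x,x+1]$. Any two signals in the same half are similar.

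*Claim. Let $x$ be an inner signal of phase $k$. Among the inner signals similar to $x$, those of phase $k-1$ all lie in one half of its window, and those of phase $k+1$ all lie in the other half.*

Call a half of the window of an inner signal $x$ of phase $k$ *crowded* if it contains both

- mass at least $\delta T(x)/2$ from one of the phases $k\pm1$, and
- an inner signal of the other of these two phases.

We first show that no half is crowded. Otherwise, choose an inner $x$ with a crowded half such that $T(x)$ is as large as possible. Let $y$ be the inner signal in the definition. The window of $y$ contains the whole crowded half. So it contains mass at least $\delta T(x)/2$ whose phase differs from that of $y$ by 2. By (T2),

$$T(y)\ge 2T(x)/\delta>T(x).$$

The half of $y$'s window that faces $x$ lies inside the window of $x$. Its mass is therefore at most $T(x)\le\delta T(y)/2$. By (T1), the other half contains mass at least $\delta T(y)/2$ from the predecessors of $y$'s label, and the same from its successors. By (P), that half is crowded. This contradicts the choice of $x$.

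Now take any inner $x$ of phase $k$. By (T1), some half $H_-$ contains predecessor mass at least $\delta T(x)/2$, and some half $H_+$ contains successor mass at least $\delta T(x)/2$. Neither is crowded, so (P) implies that they are different halves. For the same reason, $H_+$ contains no inner signal of phase $k-1$, and $H_-$ contains no inner signal of phase $k+1$. This proves the Claim.

**Step 7: Reading off a solution.** Since $\rho$ puts mass on $Y$, some signal $x_0$ has label $Y$. As long as the label of $x_j$ is not $E$, use (T1) to choose a similar signal $x_{j+1}$ with a successor label. All these signals are inner.

By the Claim, $x_{j-1}$ and $x_{j+1}$ lie on opposite sides of $x_j$. The sequence is thus strictly monotone, so it terminates. Its labels are

$$Y,\ (1,c_1),\ \dots,\ (0,c_n),\ E$$

for some $n\ge4$.

Write $z_j=W(x_j)$, and read superscripts modulo 4. Only inner signals carry lower or upper states. By the Claim, the inner signals of phase $j$ that are similar to $x_{j+1}$ lie in one half of its window. That half contains $x_j$, so they are all similar to $x_j$. The same argument applies with the two signals exchanged. Hence

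$$\underline z_{j+1}^{\,j}\le\underline z_j^{\,j},\qquad \overline z_j^{\,j+1}\le\overline z_{j+1}^{\,j+1}\qquad(0\le j\le n). \tag{4}$$

Let $t$ be the largest coordinate of $\underline z_0^{\,0}$. It is positive, because $x_0$ carries mass. By (T4) and (4),

$$\underline z_0^{\,0}\le t\,v_0\le\overline z_1^{\,1}.$$

The matrices $M_c$ are nonnegative. So (T3) and (4) give, by induction on $j$,

$$\underline z_j^{\,j}\le t\,v_j\le\overline z_{j+1}^{\,j+1}\qquad(0\le j\le n).$$

Finally, (T5) at $x_{n+1}$ and (4) give

$$t\,q\cdot v_n\ \le\ q\cdot\overline z_{n+1}^{\,n+1}\ \le\ p\cdot\underline z_{n+1}^{\,n}\ \le\ p\cdot\underline z_n^{\,n}\ \le\ t\,p\cdot v_n.$$

By (2), $c_1\dots c_n$ is a solution.

Thus $\rho$ is attainable if and only if the instance has a solution, and Step 5 gives the promise. Taking $m=7$ fixes the size of the game. ∎

The layouts in Step 5 can be placed on the integers. So Proposition 4 also holds when each signal is similar only to itself and its immediate neighbors on a grid.

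# 6. Similarity-Based Learning and Similarity Equilibrium

We use the Börgers–Mailath learning rule with infinite memory. Signal profiles are drawn independently from $f$ in each period. A player who observes $x$ best responds to the empirical distribution of the others' action profiles over all past periods in which her signal lay in $s^i(x)$. Play starts from an initial history that contains at least one such period for every $i$ and $x$.

Learning *settles on $\sigma$* if, from some period on, every player $i$ would choose $\sigma^i(x)$ at every signal $x$.

**Proposition 5.** *Suppose every player has two actions and memory is infinite.*

*(a) For every signal distribution and initial history, the following holds almost surely. If learning settles, the empirical distribution of action profiles converges to a distribution satisfying (1).*

*(b) Let $\rho$ have full support and satisfy (1) strictly. There is a signal distribution such that, for every $\varepsilon>0$ and a suitable initial history, learning settles and the empirical distribution converges to $\rho$ with probability at least $1-\varepsilon$.*

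*Proof.* (a) The first step is Börgers and Mailath's observation that limits of learning are similarity equilibria. Almost surely, the empirical distribution of signal profiles converges to $f$. If learning settles on $\sigma$, then each player's empirical payoffs converge to those in the definition of similarity equilibrium, up to normalization. The best-reply inequalities pass to the limit. Now apply Proposition 2.

(b) Take the signal distribution $f$ and the strict equilibrium $\sigma$ from Proposition 2. By strictness, there is $\xi>0$ with the following property. If the players have always followed $\sigma$, and the empirical distribution of signal profiles is within $\xi$ of $f$, then they follow $\sigma$ in the next period.

Choose an initial history of length $t_0$ in which $\sigma$ was followed and the signal frequencies are within $\xi/2$ of $f$. Let $S_k$ be the vector of counts of the next $k$ signal profiles, minus $kf$. After these $k$ periods, the signal frequencies are within $\xi/2+\|S_k\|/(t_0+k)$ of $f$.

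By the strong law of large numbers, $\sup_k\|S_k\|/(t_0+k)\to0$ almost surely as $t_0\to\infty$. For large $t_0$, the players therefore follow $\sigma$ forever with probability at least $1-\varepsilon$. The empirical distribution of action profiles then converges to $\rho$. ∎

- Suppose the game has a completely mixed Nash equilibrium, and no player is indifferent in every state. At that equilibrium $e_a=r_a>0$ for every action, so (1) holds strictly. By convexity, the distributions in part (b) are then dense in the polytope.
- In particular, in every $2\times2$ game without weakly dominant actions, the polytope (1) is the closure of the set of outcomes on which infinite-memory learning settles with positive probability.
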